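\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\dist}{\mathrm{dist}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}

\begin{document}

\title{\bf Convergence of the determinant heuristic for approximating attractors via almost Lyapunov functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Jones and Peet approximate an attractor by a sublevel set of the sum-of-squares almost Lyapunov function whose Gram matrix has maximal determinant. This cost has been regarded as a heuristic, and Schlosser replaced it by a linear cost in order to obtain convergence. We prove that the heuristic converges, in Lebesgue measure and in Hausdorff distance, for every polynomial vector field. (One linear constraint is added if the determinant is unbounded.) For hyperbolic limit cycles, and for all exponentially stable analytic manifolds, it converges exponentially fast in the degree, whereas the error bound of the linear cost decays at best polynomially. For planar limit cycles of higher multiplicity its rate is optimal, up to a logarithm, among all polynomial almost Lyapunov functions. All rates include the degrees of the sum-of-squares multipliers.
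\end{abstract}

\section{Introduction}

A non-negative function $J$ with $\nabla J\cdot f\leq 1-J$ is called an almost Lyapunov function for the vector field $f$. Its sublevel set $\{J\leq 1\}$ traps trajectories and contains the attractor. Jones and Peet \cite{JP} showed that sum-of-squares (SOS) polynomials of this kind approximate the attractor arbitrarily well. To find a good one we would like to minimize the volume of $\{J\leq1\}$, which is not tractable. They therefore maximize the determinant of a Gram matrix of $J$, following \cite{MLB,JP19}. For ellipsoids this is the same as minimizing the volume. In higher degree it minimizes the volume of an ellipsoid in the space of monomials, which has no evident relation to the volume in state space, and no convergence result was available. For this reason Schlosser \cite{S} combined almost Lyapunov functions with the linear cost from \cite{SK}, and obtained convergence in measure.

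We ask whether the determinant actually loses anything, and show that it loses very little. The reason is a mismatch between two growth rates. The determinant maximizer dominates every other feasible function up to a factor that is polynomial in the degree. Powers of a feasible function are again feasible, and they grow exponentially outside its sublevel set. Hence the maximizer excludes every point that some certificate of lower degree excludes with a margin. This gives convergence in Hausdorff distance.

We then show that the maximizer also competes with \emph{analytic} certificates of exponential size that are defined only near the attractor. This leads to convergence rates, among them an exponential rate for the limit cycle of the Van--der--Pol oscillator. The usual route to rates \cite{STL} goes through effective versions of Putinar's theorem. Their optimal worst-case degree bounds are polynomial in the inverse positivity margin \cite{Opt,ZG}, so they do not give exponential rates.

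Several ingredients have predecessors. The domination property is the argument behind the equivalence theorem of Kiefer and Wolfowitz \cite{KW}. For the static constraint ``$J\leq1$ on a given compact set'' the maximizer is the Christoffel polynomial of a D-optimal design \cite{DGHL}, whose asymptotics are known from pluripotential theory \cite{BBLW}. Taking powers is a standard device in that theory \cite{Sic}. Approximating the factors of a non-polynomial SOS decomposition is used in \cite{BR}. Closest to our second step is \cite[Lemma 3.2]{ZG}, which converts analytic certificates into polynomial ones of degree logarithmic in their size, provided their power series converge on a polydisc containing the whole constraint set. Our certificates are only local, and their polynomial approximations may be exponentially large away from the attractor. Lemma \ref{lem:absorb} and Theorem \ref{thm:transfer} deal with this difficulty.

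\section{Notations}

We write $\R_+=[0,\infty)$, $\lambda$ for the Lebesgue measure, $\mathring X$ for the interior of $X$, and $\dist$ for the distance of a point to a set and for the Hausdorff distance of two sets. We set $\|a\|_W:=\sup_W|a|$. The space $\R[x]_k$ of polynomials of degree at most $k$ in $n$ variables has dimension $N_k=\binom{n+k}{n}$, and $z_k(x)$ is the vector of its monomials. The cone of SOS polynomials is $\Sigma$. A univariate polynomial $u$ that is non-negative on $\R_+$ has the form $\sigma_0(t)+t\sigma_1(t)$ with SOS $\sigma_0,\sigma_1$. Hence
\begin{equation}\label{eq:univ}
u\geq0\text{ on }\R_+,\quad S\in\Sigma\qquad\Longrightarrow\qquad u(S)\in\Sigma .
\end{equation}
The Chebyshev polynomials are $T_m$. The letters $c,C$ denote positive constants that do not depend on the degrees and may change from line to line.

\section{Setting and preliminary definitions}

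Let $f$ be a polynomial vector field on $\R^n$ with flow $\varphi_t$, and put $Lp:=\nabla p\cdot f$. The constraint set
\[
X=\{x\in\R^n: g_1(x)\geq0,\ldots,g_{n_g}(x)\geq0\},\qquad g_i\in\R[x],\quad g_1=R^2-|x|^2,
\]
is assumed to have non-empty interior. Let $Q_d$ be the cone of polynomials $\sigma_0+\sum_i\sigma_ig_i$ with $\sigma_i\in\Sigma$ and all terms of degree at most $d$, and let $Q:=\bigcup_dQ_d$. By Putinar's theorem \cite{Put}, every polynomial that is strictly positive on $X$ belongs to $Q$.

\begin{definition}
\begin{enumerate}
\item The maximum positively and negatively invariant sets are $M_\pm:=\{x: \varphi_{\pm t}(x)\in X\text{ for all }t\in\R_+\}$. The global attractor for $X$ is $\A:=M_+\cap M_-$, see \cite{SK}.
\item An almost Lyapunov function is a $C^1$ function with $J\geq0$ and $LJ\leq1-J$ on $X$.
\item Fix an even integer $d_f\geq\deg f$. The set of certified almost Lyapunov functions of order $k$ is
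\[
\F_k:=\{J\in\Sigma:\ \deg J\leq2k,\ \ 1-J-LJ\in Q_{2k+d_f}\}.
\]
\end{enumerate}
\end{definition}

The sets $\F_k$ are convex and increase with $k$. The following assumption is used only where stated.

\begin{assumption}\label{ass}
$\emptyset\neq M_-\subset\mathring X$.
\end{assumption}

\begin{remark}
A trajectory starting in $M_-$ stays in $M_-$ as long as it stays in $X$. So Assumption \ref{ass} implies $M_-=\A$. The assumption holds in the setting of \cite{JP}, where $X$ lies in the basin of a minimal asymptotically stable compact set $\mathbf A\subset\mathring X$, and then $\A=\mathbf A$. Indeed, $\mathbf A$ attracts $X$ uniformly and $M_-\subset\varphi_t(X)$ for all $t\geq 0$, so $M_-\subset\mathbf A$. The set $\bigcap_{t\geq0}\varphi_t(\mathbf A)\subset M_-$ is asymptotically stable with the same basin, so it equals $\mathbf A$.
\end{remark}

The next lemma is essentially \cite[Proposition 5]{JP}.

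\begin{lemma}\label{lem:basic}
Let $J$ be an almost Lyapunov function. Along trajectories in $X$,
\begin{equation}\label{eq:gronwall}
J(\varphi_t(x))-1\leq e^{-t}(J(x)-1),\qquad t\geq 0.
\end{equation}
The set $\{J\leq1\}\cap X$ contains $M_-$, and it is positively invariant if it lies in $\mathring X$.
\end{lemma}

\begin{proof}
Gronwall's inequality gives (\ref{eq:gronwall}). For $x\in M_-$ apply it at $\varphi_{-t}(x)$ and let $t\to\infty$. By (\ref{eq:gronwall}), a trajectory can leave $\{J\leq1\}\cap X$ only through a point of $\partial X$.
\end{proof}

\section{Two convex costs for almost Lyapunov functions}

The linear cost of \cite{S}, in its version for minimal attractors, leads to
\begin{equation}\label{eq:linear}
\begin{array}{ll}
\inf & \int_Xw\,dx+\varepsilon\lambda(X)\\[1mm]
\text{s.t.} & \varepsilon\geq0,\quad\text{and}\quad w\geq0,\ \ J\geq0,\ \ w+J\geq1,\ \ LJ+J\leq\varepsilon\ \text{ on }X.
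\end{array}
\end{equation}
Here $J/\varepsilon$ is an almost Lyapunov function. The version for global attractors has one more decision variable. Let $d_k$ be the value of the SOS tightening of either version in degree $k$. It is shown in \cite{S} that $d_k-\lambda(\A)$ bounds the volume error of the resulting set and tends to zero.

The determinant cost of \cite{JP} leads to the convex program
\begin{equation}\label{eq:det}
\begin{array}{ll}
\sup & \log\det P\\[1mm]
\text{s.t.} & P\succ0,\quad J=z_k^TPz_k\in\F_k,\quad \int_XJ\,dx\leq B_k .
\end{array}
\end{equation}
Small multiples of the identity are feasible, because the constraint $g_1$ makes $1$ an interior point of $Q_{2k+d_f}$ in $\R[x]_{2k+d_f}$.

The last constraint is not present in \cite{JP}. Its only purpose is to keep the supremum finite, which fails for instance for $f(x)=-x$. We allow any $B_k\in(0,\infty]$ such that the supremum is finite and
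\begin{equation}\label{eq:cap}
B_k^{1/k}\to\infty .
\end{equation}
The choice $B_k=k!$ always works. The choice $B_k=\infty$ works if no non-zero polynomial vanishes on $M_-$, since then $J\leq1$ on $M_-$ bounds $P$. The program in \cite{JP} also has a constraint on $\partial X$, which we treat in Remark \ref{rem:boundary}.

We do not need exact maximizers. Throughout, $P_k$ is any feasible point of (\ref{eq:det}) whose value is within $1$ of the supremum, and
\[
J_k:=z_k^TP_kz_k,\qquad A_k:=\{x\in X:J_k(x)\leq1\}.
\]
The table compares the two costs under Assumption \ref{ass}. Its entries are proved in Section \ref{sec:examples}.
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Attractor & $d_k-\lambda(\A)$ & $\lambda(A_k\setminus\A)$\\
\hline
Exponentially stable analytic & $\geq ck^{-s}$ & $\leq Ce^{-ck}$\\
manifold of codimension $s$ & & \\
\hline
Planar region bounded by & $\geq ck^{-1}$ & $\leq C(\log k/k)^2$\\
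a hyperbolic limit cycle & & \\
\hline
\end{tabular}
\end{center}

\section{Convergence of the determinant hierarchy}

We begin with the two growth rates from the introduction.

\begin{lemma}\label{lem:dom}
If $J\in\F_k$ and $\int_XJ\,dx\leq B_k$, then $J\leq8N_kJ_k$ on $\R^n$.
\end{lemma}

\begin{proof}
Write $J=z_k^TPz_k$ with $P\succeq0$. Let $\Lambda$ be the largest eigenvalue of $P_k^{-1/2}PP_k^{-1/2}$ and let $t=1/N_k$. The matrix $(1-t)P_k+tP$ is feasible for (\ref{eq:det}). Hence
\[
e\ \geq\ \frac{\det((1-t)P_k+tP)}{\det P_k}\ \geq\ (1-t)^{N_k-1}t\Lambda\ \geq\ \frac{\Lambda}{eN_k},
\]
and $P\preceq e^2N_kP_k$.
\end{proof}

\begin{lemma}\label{lem:power}
If $J\in\F_l$ and $m\geq1$, then $J^m\in\F_{ml}$. In particular
\begin{equation}\label{eq:compare}
J^m\leq8N_kJ_k\qquad\text{whenever }\ ml\leq k\ \text{ and }\ \textstyle\int_XJ^m\,dx\leq B_k .
\end{equation}
\end{lemma}

\begin{proof}
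We have
\[
1-J^m-L(J^m)=\big[1-J^m-mJ^{m-1}(1-J)\big]+mJ^{m-1}(1-J-LJ).
\]
The bracket is in $\Sigma$ by (\ref{eq:univ}) and the convexity of $t^m$ on $\R_+$. The last term is in $Q_{2ml+d_f}$. Now (\ref{eq:compare}) follows from Lemma \ref{lem:dom}.
\end{proof}

We also need one certificate to start from. The next lemma is a variant of \cite[Theorem 8]{JP} without stability assumptions. The square root in its proof is taken from there.

\begin{lemma}\label{lem:sep}
For every open $U\supset M_-$ there are $l$ and $H\in\F_l$ with $H>2$ on $X\setminus U$.
\end{lemma}

\begin{proof}
Cut off $f$ outside a neighbourhood of $X$, so that the flow is complete. This does not change $M_-$. Let $\psi\geq0$ be smooth with zero set $X$. By compactness there is $T>0$ such that each $x\in X\setminus U$ satisfies $\varphi_{-t}(x)\notin X$ for some $t\in(0,T)$. With $\rho(t)=e^{-t}(T-t)$, the smooth function
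\[
V(x):=\int_0^T\rho(t)\psi(\varphi_{-t}(x))\,dt\geq 0
\]
is positive on $X\setminus U$. Integration by parts and $\rho'\leq-\rho$ give
\[
LV=T\psi+\int_0^T\rho'(t)\,\psi\circ\varphi_{-t}\,dt\leq-V\quad\text{on }X.
\]
For large $C$, the function $H_0=CV+\frac12$ satisfies $H_0>2$ on $X\setminus U$ and $1-H_0-LH_0>0$ on $X$. Both inequalities persist for $H=p^2$ if the polynomial $p$ and its gradient are uniformly close on $X$ to $\sqrt{H_0}$ and its gradient. Putinar's theorem gives $1-H-LH\in Q$.
\end{proof}

\begin{theorem}\label{thm:conv}
Let $f$ be any polynomial vector field.
\begin{enumerate}
\item For every open $U\supset M_-$ we have $M_-\subset A_k\subset U$ for all large $k$.
\item Under Assumption \ref{ass}, $A_k$ contains $\A$, is positively invariant for large $k$, and
\begin{equation}\label{eq:conv}
\dist(A_k,\A)\to0,\qquad\lambda(A_k\setminus\A)\to0 .
\end{equation}
\item In general, let $A_k'$ be the set obtained from (\ref{eq:det}) for $-f$. Then $A_k\cap A_k'$ contains $\A$ and converges to it in the sense of (\ref{eq:conv}). If $\A=\emptyset$, it is eventually empty.
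\item The limit $G(x):=\lim_k\frac1k\log J_k(x)\in[0,\infty]$ exists for every $x$. The function $G$ is non-increasing along trajectories in $X$, and its zero set in $X$ is $M_-$.
\end{enumerate}
\end{theorem}

\begin{proof}
Fix $J\in\F_l$ and put $m=\lfloor k/l\rfloor$. By (\ref{eq:cap}), the inequality (\ref{eq:compare}) applies for large $k$. Moreover $(8N_k)^{1/m}\to1$, because $N_k$ is a polynomial in $k$. Taking $J=H$ from Lemma \ref{lem:sep}, we get $H\leq2$ on $A_k$ for large $k$, so $A_k\subset U$. With Lemma \ref{lem:basic} this proves 1.

Statement 2 follows from 1, Lemma \ref{lem:basic} and the outer regularity of $\lambda$. For 3, apply 1 also to $-f$, which exchanges $M_+$ and $M_-$. Every neighbourhood of $M_+\cap M_-$ contains the intersection of a neighbourhood of $M_+$ with one of $M_-$.

For 4 define $G:=\sup\{\frac1l\log J: l\geq1,\ J\in\F_l\}$. Then $\frac1k\log J_k\leq G$, and (\ref{eq:compare}) gives $\liminf_k\frac1k\log J_k\geq G$. Since $1\in\F_l$, we may replace $J$ by $\max\{J,1\}$ in the supremum. The remaining claims follow from Lemmas \ref{lem:basic} and \ref{lem:sep}.
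\end{proof}

The determinant also inherits the error bounds of the linear cost. The next corollary passes from order $l$ to order $k=O(l\log l)$.

\begin{corollary}
Let Assumption \ref{ass} hold and let $B_k=\infty$. Let $(w,J,\varepsilon)$ be feasible for (\ref{eq:linear}) with cost $\lambda(\A)+\Delta$, where $\varepsilon>0$ and $J/\varepsilon\in\F_l$. If $k\geq l\lceil\log_2(8N_k)\rceil$, then
\[
\lambda(A_k\setminus\A)\leq\Big(1+\frac{\lambda(X)}{\lambda(X\setminus\A)}\Big)\Delta .
\]
\end{corollary}

\begin{proof}
By (\ref{eq:compare}) we have $J\leq2\varepsilon$, and so $w+2\varepsilon\geq1$, on $A_k$. Hence $\lambda(A_k\setminus\A)\leq\Delta+\varepsilon\lambda(X)$. From $w\geq1-\varepsilon$ on $\A$ we get $\Delta\geq\varepsilon\lambda(X\setminus\A)$.
\end{proof}

\section{From local analytic certificates to the SOS program}

The following lemma certifies that a polynomial is small on a part $K$ of $X$. The degree of the certificate is linear, the loss on $K$ is an arbitrarily small exponential, and the growth outside $K$ is paid for by a power of one prescribed polynomial.

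\begin{lemma}\label{lem:absorb}
Let $S\in\Sigma$ with $K:=\{x\in X:S(x)\leq1\}\neq\emptyset$. Let $W\subset\C^n$ be a bounded open neighbourhood of $K$ and let $\kappa>0$. There is $C$ such that for every $l\geq1$ there is an integer $m$ with $3l\leq m\leq Cl$ and
\[
Ce^{\kappa l}\,\|r\|_W\,(1+S^m)+r\in Q_{Cl}\qquad\text{for all }r\in\R[x]_l .
\]
\end{lemma}

\begin{proof}
We may assume $\|r\|_W=1$. Choose $\rho>0$ such that $W$ contains the closed polydisc of radius $\rho$ around each point of $K$. Cover $K$ by open real balls of radius $\rho/2$ with centres $x_1,\ldots,x_I\in K$. Fix $\eta>0$ with $2\eta I<\kappa$ and an integer $s\geq1$ with $4^{-s}<\eta$. Put
\[
u_i:=1+\big(|x-x_i|/\rho\big)^{2s},
\]
so that $u_i<1+\eta$ on the $i$-th ball.

\emph{Step 1: one bound for each ball.} Let $y=(x-x_i)/\rho$. By Cauchy's estimates, $r=\sum_{|\alpha|\leq l}c_\alpha y^\alpha$ with real $c_\alpha\in[-1,1]$. The polynomials
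\[
1+y^{2\alpha}\pm2y^\alpha,\qquad |y|^{2|\alpha|}-y^{2\alpha},\qquad 2u_i^l-1-|y|^{2|\alpha|}
\]
are in $\Sigma$, the last one by (\ref{eq:univ}). Adding them gives $u_i^l\pm y^\alpha\in\Sigma$. Therefore
\begin{equation}\label{eq:local}
N_lu_i^l+r\in\Sigma\qquad\text{for }i=1,\ldots,I.
\end{equation}

\emph{Step 2: gluing.} There are polynomials $\tau_1,\ldots,\tau_I$, strictly positive on $\{g_1\geq0\}$, such that $\sum_i\tau_i=1$ identically and
\[
\omega:=\sum_i\tau_iu_i<1+\eta\quad\text{on }K.
\]
To find them, take a continuous partition of unity on $\{g_1\geq0\}$ whose restriction to $K$ is subordinate to the balls. Mix it slightly with the constant partition $1/I$, approximate the first $I-1$ functions by polynomials, and define $\tau_I$ by the sum condition. By Putinar's theorem each $\tau_i$ lies in $\Sigma+g_1\Sigma$. This subcone of $Q$ is closed under products, and the degrees of the representations add.

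Let $p$ be the odd number in $\{Il,Il+1\}$. Every multi-index $\gamma=(\gamma_1,\ldots,\gamma_I)$ with $|\gamma|=p$ has an entry $\gamma_i\geq l$. Since $u_1,\ldots,u_I\in1+\Sigma$, we have $u^\gamma-u_i^l\in\Sigma$, and (\ref{eq:local}) gives $N_lu^\gamma+r\in\Sigma$. By the multinomial theorem,
\begin{equation}\label{eq:glued}
N_l\omega^p+r=\sum_{|\gamma|=p}\binom p\gamma\tau^\gamma\,(N_lu^\gamma+r)\in Q_{Cl}.
\end{equation}

\emph{Step 3: replacing $\omega$ by $S$.} On the compact set $\{x\in X:\omega\geq1+\eta\}$ we have $S>1$. So there is an integer $s'\geq3$ with $\Omega:=1+\eta+\eta S^{s'}>\omega$ on $X$, and then $\Omega-\omega\in Q$. As $p$ is odd, $(a^p-b^p)/(a-b)$ is a non-negative binary form, hence a sum of squares. It follows that $\Omega^p-\omega^p\in Q_{Cl}$. By (\ref{eq:univ}),
\[
(1+2\eta)^p(1+S^{s'p})-\Omega^p\in\Sigma .
\]
Add $N_l$ times these two polynomials to (\ref{eq:glued}). The claim follows with $m=s'p$, because $N_l(1+2\eta)^p\leq Ce^{\kappa l}$.
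\end{proof}

\begin{definition}
Let $W_0\subset\C^n$ be open. A function on $W_0\cap\R^n$ is an analytic SOS of size at most $Z$ if it is a finite sum $\sum_ia_i^2$, where the $a_i$ are holomorphic on $W_0$, real on $W_0\cap\R^n$, and $\sum_i\|a_i\|_{W_0}^2\leq Z$.
\end{definition}

Size bounds add under sums and multiply under products.

We use the Bernstein--Walsh theorem in the following form, see \cite{Sic,Lev}. \emph{If $K\subset\R^n$ is compact and $W_0\subset\C^n$ is an open neighbourhood of $K$, then there are a smaller complex neighbourhood $W$ of $K$ and $C,\kappa>0$ such that for every bounded holomorphic $a$ on $W_0$ and every $l$ there is a polynomial $\tilde a$ of degree at most $l$ with}
\begin{equation}\label{eq:BW}
\|a-\tilde a\|_W\leq Ce^{-\kappa l}\|a\|_{W_0}.
\end{equation}
This is the theorem applied to a polynomially convex compact neighbourhood of $K$ in $W_0$, which exists because compact subsets of $\R^n$ are polynomially convex.

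\begin{theorem}\label{thm:transfer}
Let $W_0\subset\C^n$ be an open neighbourhood of $M_-\neq\emptyset$. There are $c_0>0$ and $k_0$ such that for $k\geq k_0$ we have $A_k\subset W_0$ and the following holds. If $F$ and $1-F-LF$ are analytic SOS on $W_0$ of size at most $e^{c_0k}$, then
\[
F\leq21N_k\quad\text{on }A_k .
\]
\end{theorem}

\begin{proof}
Take $H$ from Lemma \ref{lem:sep} for $U=W_0\cap\R^n$. Put $S:=H/2$ and $K:=\{x\in X:S\leq1\}\subset U$. Since $S\leq\frac12$ on $M_-$, Theorem \ref{thm:conv} gives $A_k\subset K$ for large $k$.

Take $W$ and $\kappa$ as in (\ref{eq:BW}), and shrink $W$ to a relatively compact finite union of balls centred in $K$. By Cauchy's estimates, (\ref{eq:BW}) then holds for first derivatives too. If $a$ is real on $U$, we may replace the coefficients of $\tilde a$ by their real parts.

Let $l$ be large, and let $F=\sum a_i^2$ and $1-F-LF=\sum b_i^2$ have size at most $e^{\kappa l/4}$. The relation between the $a_i$ and the $b_i$ extends to $W$ by the identity theorem. Define
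\[
\tilde F:=\sum\tilde a_i^2,\qquad r:=1-\tilde F-L\tilde F-\sum\tilde b_i^2 .
\]
Then $\deg r\leq3l$ and $\|r\|_W+\|F-\tilde F\|_W\leq Ce^{-3\kappa l/4}$. Apply Lemma \ref{lem:absorb} with $3l$ and $\kappa/6$ in place of $l$ and $\kappa$. The coefficient of $1+S^m$ is at most $Ce^{-\kappa l/4}\leq1$. Hence $1+S^m+r\in Q_{Cl}$ for some $m$ with $3l\leq m\leq Cl$, and so
\begin{equation}\label{eq:one}
2+S^m-\tilde F-L\tilde F\in Q_{Cl}.
\end{equation}

The error term $S^m$ is large outside $K$, but there it decays quickly along the flow. Indeed,
\begin{equation}\label{eq:two}
\tfrac12-2S^m-L(S^m)=\tfrac m2S^{m-1}(1-H-LH)+\big[\tfrac12+(m-2)S^m-\tfrac m2S^{m-1}\big].
\end{equation}
The bracket is in $\Sigma$ by (\ref{eq:univ}), since $mt^{m-1}\leq1+(m-1)t^m$ on $\R_+$ and $m\geq3$. So (\ref{eq:two}) lies in $Q_{Cl}$. Adding it to (\ref{eq:one}) shows that
\[
J:=\tfrac25(\tilde F+S^m)\in\F_{C_1l},
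\]
where the integer $C_1$ does not depend on $l$ or $F$.

Now set $l=\lfloor k/C_1\rfloor$ and $c_0=\kappa/(8C_1)$, so that $e^{c_0k}\leq e^{\kappa l/4}$ for large $k$. Cauchy's estimates give $\|\tilde a_i\|_X\leq e^{Cl}\|\tilde a_i\|_W$. Hence $\|J\|_X\leq e^{Ck}$, and $\int_XJ\,dx\leq B_k$ for large $k$ by (\ref{eq:cap}). Lemma \ref{lem:dom} gives $\tilde F\leq20N_k$ on $A_k$. Finally $|F-\tilde F|\leq1$ on $K\supset A_k$.
\end{proof}

\begin{remark}\label{rem:boundary}
In \cite{JP} an SOS constraint additionally enforces $J\geq1+\alpha$ on $\partial X$, for a fixed $\alpha>0$. Suppose that $\partial X=\{g=0\}$, and add to (\ref{eq:det}) the constraint $J-1-\alpha\in\Sigma+g\R[x]$ with terms of degree at most $2k$. Under Assumption \ref{ass}, statements 1 and 2 of Theorem \ref{thm:conv} and Theorem \ref{thm:transfer} remain true, and so do the rates below.

To see this, choose $H>2$ on $\partial X$. Then $H/2-\beta\in\Sigma+g\R[x]$ for some $\beta>1$, by Putinar's theorem. The polynomial $(H/2)^m-\beta^m$ is an SOS multiple of $H/2-\beta$. So the competitors $H^m$ and $\frac25(\tilde F+S^m)$, and even their halves, satisfy the new constraint for large $m$. Averaging with a small multiple of the identity gives a feasible $P\succ0$. Lemma \ref{lem:dom} applies to these competitors because the new constraint is convex.
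\end{remark}

To apply Theorem \ref{thm:transfer} we need (\ref{eq:univ}) with a size bound.

\begin{lemma}\label{lem:size}
Let $u$ be a univariate polynomial of degree at most $m\geq1$ that is non-negative on $\R_+$. If $V$ is an analytic SOS of size at most $Z\geq1$, then $u(V)$ is an analytic SOS of size at most $(CZ)^m\|u\|_{[0,1]}$, with an absolute constant $C$.
\end{lemma}

\begin{proof}
Write $u(s^2)=|\pi(s)|^2$ for real $s$, with a complex polynomial $\pi(s)=\pi_0(s^2)+s\pi_1(s^2)$ of degree at most $m$. Averaging over $\pm s$ gives $u(t)=|\pi_0(t)|^2+t|\pi_1(t)|^2$. The moduli of the coefficients of $\pi$ sum to at most $C^m\|\pi\|_{[-1,1]}=C^m\|u\|_{[0,1]}^{1/2}$. Split the coefficients into real and imaginary parts, substitute $t=V$, and use $\|V\|_{W_0}\leq Z$.
\end{proof}

\section{Examples and convergence rates}\label{sec:examples}

In this section Assumption \ref{ass} holds, so $M_-=\A$, and $k\geq2$. In each proof, $W_0$ is a fixed small complex neighbourhood of $\A$ to which the finitely many real analytic functions involved extend boundedly.

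The main example is the Van--der--Pol oscillator, which is studied numerically in \cite{JP,S,SK}. Its limit cycle $\Gamma$ is hyperbolic. If $\Gamma\subset\mathring X$ and $0\notin X$, then $\A=\Gamma$ and Theorem \ref{thm:exp} applies. If $X$ is a large disc, then $\A$ is the region bounded by $\Gamma$ and Theorem \ref{thm:disc} applies. Since $\Gamma$ is not algebraic \cite{Od}, we may take $B_k=\infty$ in both cases.

\subsection{Hyperbolic limit cycles and invariant manifolds}

We call $\A$ exponentially stable if $\dist(\varphi_t(x),\A)\leq Ce^{-ct}\dist(x,\A)$ for all $t\geq0$ and all $x$ near $\A$. The next theorem covers attracting hyperbolic limit cycles in any dimension. It makes no assumption on the dynamics inside $\A$.

\begin{theorem}\label{thm:exp}
If $\A$ is an exponentially stable real analytic submanifold without boundary, then
\[
\dist(A_k,\A)\leq Ce^{-ck}\qquad\text{and}\qquad\lambda(A_k)\leq Ce^{-ck}.
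\]
\end{theorem}

\begin{proof}
Near $\A$, let $\pi(x)$ be the nearest point of $\A$, let $h(x)=x-\pi(x)$, and let $\Pi(x)$ be the orthogonal projection onto the tangent space at $\pi(x)$. These maps are analytic, and $\Pi h=0$.

We first note that every analytic $E$ with $E=0$ on $\A$ and $E\geq c|h|^2$ is an analytic SOS near $\A$. Taylor's formula gives $E=h^TDh$ with
\[
D(x)=\int_0^1(1-s)\nabla^2E(\pi(x)+sh(x))\,ds .
\]
On $\A$ the matrix $D$ is positive semidefinite, and its kernel is the tangent space. So $D+\Pi\succ0$ near $\A$, and $E=|(D+\Pi)^{1/2}h|^2$.

Let $V:=\int_0^T|h\circ\varphi_t|^2dt$. This function is analytic near $\A$. It is comparable to $|h|^2$, because the maps $\varphi_t$, $0\leq t\leq T$, preserve $\A$ and are uniformly bi-Lipschitz near it. For large $T$, exponential stability gives $-LV=|h|^2-|h\circ\varphi_T|^2\geq\frac12|h|^2$. Hence, for a large fixed integer $j$, both $V$ and $E:=-LV-V/j$ are analytic SOS. For $F:=e^{c_0k/2}V^j$ we get
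\[
1-F-LF=1+je^{c_0k/2}V^{j-1}E .
\]
Both sizes are at most $Ce^{c_0k/2}$. For large $k$, Theorem \ref{thm:transfer} yields $|h|^{2j}\leq CN_ke^{-c_0k/2}$ on $A_k$. Both claims follow.
\end{proof}

\subsection{An attractor with interior}

If $\A$ is connected and has interior points, an analytic function that vanishes on $\A$ also vanishes near it. So we cannot start from a Lyapunov function, and we use Chebyshev polynomials instead.

\begin{theorem}\label{thm:disc}
If $\A\subset\R^2$ is the closed region bounded by an attracting hyperbolic limit cycle $\Gamma$, then $\dist(A_k,\A)$ and $\lambda(A_k\setminus\A)$ are at most $C(\log k/k)^2$.
\end{theorem}

\begin{proof}
A Riemann map $\zeta$ from $\mathring\A$ to the unit disc extends conformally across the analytic curve $\Gamma$. So $h_0=|\zeta|^2-1$ is analytic near $\A$, negative on $\mathring\A$, and vanishes simply on $\Gamma$. By invariance of $\Gamma$ we have $Lh_0=-q_0h_0$ with $q_0$ analytic. By hyperbolicity the time average $\bar q$ of $q_0$ on $\Gamma$ is positive. Approximating a solution of $L\psi=q_0-\bar q$ on $\Gamma$ in $C^1$, we find a polynomial $\psi$ with $q:=q_0-L\psi>0$ on $\Gamma$. Let $h$ be a small positive multiple of $e^\psi h_0$. Near $\A$ we then have
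\[
\A=\{h\leq0\},\qquad h>-1,\qquad Lh=-qh .
\]

Fix $0<\mu<\min_\Gamma q$. For large $\Lambda$ we have $\mu+\Lambda h<q<\Lambda$ on $\A$, hence near $\A$. With $\ell_1(s)=\mu+\Lambda s$ and $\ell_2(s)=\Lambda$ this means that
\[
q=\chi\ell_1(h)+(1-\chi)\ell_2(h)\qquad\text{with $\chi$ analytic and }0<\chi<1 .
\]
Let $\theta(s):=m^{-3}T_m(1+2s)^2$ and $F:=\theta(h)$. Then
\[
1-F-LF=\chi u_1(h)+(1-\chi)u_2(h),\qquad u_i(s):=1-\theta(s)+\ell_i(s)s\theta'(s).
\]

We claim that $u_i\geq0$ on $[-1,\infty)$ for large $m$. On $[-1,0]$ this follows from $\theta\leq m^{-3}$ and $|\theta'|\leq4/m$. For $s\geq0$ we have $\ell_i\geq\mu$, $\theta'\geq0$ and
\begin{equation}\label{eq:cheb}
T_m(1+2s)=\cosh\big(2m\operatorname{arsinh}\sqrt s\big).
\end{equation}
The double zeros of $\theta$ are $-s_j$, where $s_j=\sin^2\frac{(2j-1)\pi}{4m}$ for $j=1,\ldots,m$. Let $j_0=\lceil1/\mu\rceil$. If $0\leq s\leq s_{j_0}=O(m^{-2})$, then $\theta(s)=O(m^{-3})$ by (\ref{eq:cheb}), so $u_i(s)\geq0$. If $s\geq s_{j_0}$, then
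\[
\frac{s\theta'(s)}{\theta(s)}=\sum_{j=1}^m\frac{2s}{s+s_j}\geq j_0\geq\frac1\mu,
\]
so $u_i(s)\geq1$. This proves the claim.

The positive functions $1+h$, $\chi$ and $1-\chi$ are analytic squares. By Lemma \ref{lem:size} with $V=1+h$, both $F$ and $1-F-LF$ are analytic SOS of size at most $C^m$. So Theorem \ref{thm:transfer} applies with $m=\lfloor ck\rfloor$ for a small $c$. It gives $\theta(h)\leq21N_k$ on $A_k$. By (\ref{eq:cheb}) this forces $h\leq C(\log k/k)^2$. Outside $\A$, the function $h$ is comparable to the distance to $\A$.
\end{proof}

\subsection{Limit cycles of higher multiplicity}

An attracting planar limit cycle that is not hyperbolic has a return map
\begin{equation}\label{eq:return}
\mathcal R(y)=y-by^{\nu+1}+O(y^{\nu+2}),\qquad b>0,\quad\nu\geq2\text{ even},
\end{equation}
where $\nu$ does not depend on the section. In this case no cost function, convex or not, improves on the determinant in Hausdorff distance by more than a logarithmic factor.

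\begin{theorem}\label{thm:mult}
If $\A\subset\R^2$ is a limit cycle with return map (\ref{eq:return}), then
\[
\dist(A_k,\A)\leq C(\log k/k)^{1/\nu}.
\]
Every almost Lyapunov function $J\in\R[x]_{2k}$ satisfies $\dist(\{J\leq1\}\cap X,\A)\geq ck^{-1/\nu}$.
\end{theorem}

\begin{proof}
Take analytic coordinates $(\xi,y)\in\R/\mathbb Z\times\R$ near $\A=\{y=0\}$ with $L\xi>0$. On the universal cover, let $\Phi$ be the first integral with $\Phi(0,y)=y$. Then $\Phi(\xi+1,y)=\mathcal R^{-1}(\Phi(\xi,y))$. So $\Phi-b\xi\Phi^{\nu+1}$ is periodic in $\xi$ up to $O(y^{\nu+2})$. Its Taylor polynomial $h$ of degree $\nu+1$ in $y$ is therefore an analytic function near $\A$, and it vanishes simply on $\A$. Since $Ly=O(y)$,
\[
Lh=-b(L\xi)\Phi^{\nu+1}+O(y^{\nu+2})=-qh^{\nu+1},
\]
with $q$ analytic and positive near $\A$. Rescaling $h$, we may assume $q>1$.

Put $\delta=(2m)^{-1/\nu}$, $V=(h/\delta)^2$ and $F=V^m$. Then
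\[
1-F-LF=\big[1-V^m+V^{m+\nu/2}\big]+(q-1)V^{m+\nu/2}.
\]
By Lemma \ref{lem:size}, both $F$ and $1-F-LF$ are analytic SOS of size at most $e^{Cm\log m}$. So Theorem \ref{thm:transfer} applies with $m=\lfloor ck/\log k\rfloor$ for a small $c$. For large $k$ it gives $|h|\leq(21N_k)^{1/(2m)}\delta\leq2\delta$ on $A_k$. This is the upper bound.

For the lower bound, use a straight normal to $\A$ as the section, with arclength $y$. On it, $u:=J-1$ is a polynomial in $y$ of degree at most $2k$. Let $\delta$ be any number larger than $\dist(\{J\leq1\}\cap X,\A)$. We may assume that $\delta$ is smaller than a fixed constant. Then $u>0$ on $[\delta,3\delta]$. By (\ref{eq:return}), the first $j=\lfloor c\delta^{-\nu}\rfloor$ preimages under $\mathcal R$ of any $y\in[\delta,2\delta]$ lie in $[\delta,3\delta]$. The connecting trajectories stay in $X$, and each return takes at least a fixed time $\tau>0$. By (\ref{eq:gronwall}) and the extremal property of Chebyshev polynomials,
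\[
e^{\tau j}\|u\|_{[\delta,2\delta]}\leq\|u\|_{[\delta,3\delta]}\leq T_{2k}(3)\,\|u\|_{[\delta,2\delta]} .
\]
Since $T_{2k}(3)\leq6^{2k}$, we get $\delta^{-\nu}\leq Ck$.
\end{proof}

\subsection{Comparison with the linear cost}

\begin{proposition}\label{prop:linear}
In the setting of Theorem \ref{thm:exp}, if $\A$ has codimension $s$, then $d_k\geq ck^{-s}$. In the setting of Theorem \ref{thm:disc}, $d_k-\lambda(\A)\geq c/k$.
\end{proposition}

\begin{proof}
In both versions of the linear program, feasibility implies $w\geq0$ on $X$ and $w\geq1-\varepsilon$ on $\A$, see \cite{S}. So $\tilde w=w+\varepsilon\in\R[x]_k$ satisfies $\tilde w\geq1_\A$ on $X$, and the cost minus $\lambda(\A)$ equals $\int_X|\tilde w-1_\A|\,dx$. We use two classical bounds for univariate $p$ of degree at most $k$:
\begin{equation}\label{eq:classical}
\int_{-1}^1|p|\,dt\geq\frac ck|p(0)|,\qquad\int_{-1}^1|p-1_{[-1,0]}|\,dt\geq\frac ck .
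\end{equation}
The first follows by bounding each Fourier coefficient of $p(\cos\xi)\sin\xi$ by its $L^1$ norm. For the second, let $m\in\{k+2,k+3\}$ be even. The function $\operatorname{sign}T_m'$ is orthogonal to $p$ on $[-1,1]$, and its integral over $[-1,0]$ has modulus $\tan\frac\pi{2m}$.

In the first setting, a piece of $\A$ is a graph $x''=\gamma(x')$ with $x''\in\R^s$. Apply the first bound in each coordinate of a small cube of fixed size centred at $\gamma(x')$, and integrate over $x'$. In the second setting, apply the second bound on short parallel segments centred on an arc of $\Gamma$ and transversal to it, and integrate over the segments.
\end{proof}

\begin{remark}
Proposition \ref{prop:linear} limits the optimal values, and hence the error guarantee, of the hierarchy in \cite{S}. With $\varepsilon=0$ it applies to \cite{SK} as well. It does not exclude that the sets computed by these methods are better than their guarantee.
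\end{remark}

\section{Conclusion}

Determinant maximization over almost Lyapunov functions is a convex method whose sets converge to the attractor in measure and in Hausdorff distance. They are eventually positively invariant when $M_-$ lies in the interior of $X$. For exponentially stable analytic attractors, accuracy $\delta$ is reached at order $O(\log(1/\delta))$, that is, by a program of size polylogarithmic in $1/\delta$ for a fixed system.

Our constants are not explicit, and we have not studied the numerical conditioning of (\ref{eq:det}). We do not know whether the exponential rate is sharp for non-algebraic limit cycles, or what the rate is for strange attractors. Since $J_k\leq e^{kG}$, the growth of the limit function $G$ near the attractor is a natural starting point for both questions.

\end{document}
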